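\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{chngcntr}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\fR}{\mathfrak R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\mathrm d}
\newcommand{\hT}{\widehat T}
\newcommand{\tT}{\widetilde T}
\newcommand{\hU}{\widehat U}
\newcommand{\hG}{\widehat G}

\title{Minimax Rate for the FLIPD Field at Every Noise Scale\\ on an Unknown Manifold}
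\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FLIPD field measures local intrinsic dimension through the response of a
distribution to Gaussian noise of scale $\sigma$. For $\alpha$-smooth
densities on a fixed $\beta$-smooth $d$-manifold, with $\alpha>2$ and
$\beta\ge\lceil\alpha\rceil+1$, \citet{seo2026} showed that its minimax risk
has order $(n\sigma^d)^{-1}$ when $h_n:=n^{-1/(2\alpha+d)}\le\sigma\le\sigma_0$.
We determine the rate for every $\sigma>0$ and every $\alpha>0$, without
logarithmic factors. Below $h_n$ it is
$h_n^{2\alpha}(\sigma/h_n)^{2(\alpha\wedge2)}$, so $h_n$ is the hardest scale.
On an unknown manifold of smoothness $\beta\ge2$, the same rate holds at all
scales if and only if $\beta\ge2+d(\alpha-2)_+/(2\alpha+d)$. Below this
threshold the risk has order $\sigma^4n^{-2(\beta-2)/d}$ for
$\sigma\le n^{-1/d}$. When $\alpha\le\beta$, extrapolating the denoising score
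matching estimator across noise levels attains the optimal rate and adapts to
$\alpha$. In that case we also find the exact minimax constant for
$h_n\ll\sigma\ll1$: it is $d(d+2)/\{4(4\pi)^{d/2}\}$ times the volume of the
manifold.
\end{abstract}

\section{Introduction}

Many high-dimensional data sets are thought to lie on sets of far smaller
dimension, and the \emph{local intrinsic dimension} (LID) records this
dimension near a given point. Alongside estimators built on neighbor distances
\citep{levina2004}, there are now methods that read the LID from the way the
data law changes under Gaussian noise \citep{tempczyk2022,kamkari2024}. Let
$p_\sigma$ be the density of $P*N(0,\sigma^2I_D)$ and let
$s_\sigma=\nabla\log p_\sigma$. The FLIPD field of \citet{kamkari2024} is
\begin{equation}\label{eq:flipd}
 T_\sigma(x;P):=D+\sigma\partial_\sigma\log p_\sigma(x)
 =D+\sigma^2\{\operatorname{div}s_\sigma(x)+\|s_\sigma(x)\|^2\}.
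\end{equation}
The second form comes from the Fokker--Planck equation
$\partial_\sigma p_\sigma=\sigma\Delta p_\sigma$ and makes the field
computable from a diffusion model.

On a $d$-dimensional manifold, $T_\sigma\to d$ as $\sigma\to0$
\citep{leung2025}. The only minimax analysis of the field that we know of is
that of \citet{seo2026}. They fix a $\beta$-smooth manifold and consider
$\alpha$-smooth densities, where $\alpha>2$ and
$\beta\ge\lceil\alpha\rceil+1$. They prove that $T_\sigma=d+O(\sigma^2)$, and
that the minimax integrated squared risk has order $(n\sigma^d)^{-1}$ for
$h_n\le\sigma\le\sigma_0$, where
\[
 h_n:=n^{-1/(2\alpha+d)}.
\]
The empirical denoising score matching (DSM) estimator attains this rate.
Their theorem leaves three matters open.
\begin{enumerate}
\item The LID appears in the limit $\sigma\to0$, but the range of the theorem
stops at $h_n$. The rate $(n\sigma^d)^{-1}$ must eventually fail, because the
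constant $d$ has risk $O(\sigma^4)$.
\item The manifold is fixed and is smoother than the density. At small scales
$T_\sigma-d$ depends on curvature, which has to be learned if the manifold is
unknown.
\item The upper and lower bounds agree only up to a constant factor.
\end{enumerate}
We therefore ask:
\begin{center}
\emph{How well can the FLIPD field be estimated at an arbitrary noise scale,\\
and when does it matter that the manifold is unknown?}
\end{center}

Several of our tools come from earlier work. Second-order expansions of kernel
integrals on manifolds are classical \citep{hein2005,coifman2006}. Combining
bandwidths to cancel the terms of such an expansion is Richardson
extrapolation, used for density estimation by \citet{schucany1977}.
\citet{dutta2026} extrapolate a likelihood-based dimension estimator linearly
in the squared radius to reduce its bias, and \citet{leban2025} extrapolates
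scores in the noise level. Those works aim at the value at scale zero. In our
problem that value is $d$, and the target is the departure from it. The two
exponents that govern our small-scale rates are those for second derivatives
\citep{stone1982} and for curvature \citep{aamari2019}. Densities on unknown
manifolds are studied by \citet{berenfeld2021} and by \citet{divol2022}, who
estimates the volume measure first, as we do for rough manifolds. A similar
division of noise levels into three regimes occurs in Euclidean score
estimation \citep{dou2024}.

\subsection{Contributions}

Define
\begin{equation}\label{eq:rate}
 \rho_n(\sigma):=
 \begin{cases}
  h_n^{2\alpha}(\sigma/h_n)^{2(\alpha\wedge2)},&0<\sigma\le h_n,\\
  (n\sigma^d)^{-1},&h_n\le\sigma\le1,\\
  (n\sigma^4)^{-1},&\sigma\ge1,
 \end{cases}
 \qquad\quad
 \beta_*:=2+\frac{d(\alpha-2)_+}{2\alpha+d}.
\end{equation}
\begin{itemize}
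\item \textbf{The rate at every scale.} For $0<\alpha\le\beta$ and
$\beta\ge2$, the minimax risk on a fixed manifold has order $\rho_n(\sigma)$
for all $n\ge1$ and $\sigma>0$ (Theorems~\ref{thm:lower}
and~\ref{thm:upper}). In the model of \citet{seo2026}, the rate below $h_n$ is
thus $\sigma^4n^{-2(\alpha-2)/(2\alpha+d)}$.

\item \textbf{A sharp threshold for unknown manifolds.} If the manifold is
unknown, the rate is $\rho_n(\sigma)$ at all scales exactly when
$\beta\ge\beta_*$. Note that $\beta_*<2+d/2$, however smooth the density is.
For $\beta<\beta_*$ the rate on $\sigma\le n^{-1/d}$ is
$\sigma^4n^{-2(\beta-2)/d}$.

\item \textbf{An adaptive estimator.} For $\alpha\le\beta$, an affine
combination of finitely many DSM estimators is optimal. A data-driven version
needs neither $\alpha$ nor $\beta$ and loses no logarithmic factor
(Theorem~\ref{thm:adaptive}).

\item \textbf{The exact constant.} For $\alpha\le\beta$ and
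$h_n\ll\sigma\ll1$ we compute the minimax risk up to a factor $1+o(1)$ and
show that the DSM estimator attains it (Theorem~\ref{thm:constant}). For
$n^{-1/d}\ll\sigma\ll h_n$, that estimator is suboptimal in rate.
\end{itemize}

\section{Main Results}

Appendices~\ref{app:prelim} and~\ref{app:geometry} contain notation and basic
kernel estimates. The results of this section are proved, in order, in
Appendices~\ref{app:expansion}--\ref{app:constant}.

\subsection{Statistical Models}\label{sec:model}

Fix integers $1\le d<D$, exponents $\alpha>0$ and $\beta\ge2$, radii
$0<r_0\le r_1\le1$, and constants $L\ge1$, $L_f>0$ and $0<c_-<c_+$. Let
$\mathcal C^\beta$ be the class of compact connected $d$-dimensional $C^1$
submanifolds $\cM\subset\R^D$ without boundary that have, at every $x\in\cM$,
a chart
\[
 F_x(v)=x+U_xv+G_x(v),\qquad v\in B_d(0,r_1).
\]
Here $U_x:\R^d\to T_x\cM$ is a linear isometry, $G_x$ takes values in
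$(T_x\cM)^\perp$, and
\[
 G_x(0)=0,\quad DG_x(0)=0,\quad\|G_x\|_{C^\beta}\le L,\quad
 \cM\cap B_D(x,r_0)\subset F_x(B_d(0,r_1))\subset\cM.
\]
Let $\cP_\alpha(\cM)$ be the set of probability measures $P=f\vol_\cM$ with
\[
 c_-\le f\le c_+,\qquad\sup_{x\in\cM}\|f\circ F_x\|_{C^\alpha}\le L_f,
\]
and put $\cP_{\alpha,\beta}:=\bigcup_{\cM\in\mathcal C^\beta}\cP_\alpha(\cM)$.
By Proposition~B.2 of \citet{seo2026}, their manifolds lie in
$\mathcal C^\beta$ for suitable $r_0$ and $L$, with $r_1$ their chart radius.
Their density class is then $\cP_\alpha(\cM)$. We impose no relation between
$\alpha$ and $\beta$. The case $\alpha>\beta$ covers, for example, uniform
laws on rough manifolds together with smooth densities on smooth manifolds.

Lower bounds require the classes to be nondegenerate. For a fixed manifold we
assume, as do \citet{seo2026}, that $f_0:=\vol(\cM)^{-1}$ satisfies
$c_-<f_0<c_+\wedge L_f$. For an unknown manifold we assume that $r_1,c_-$ are
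small enough and $L,c_+,L_f$ are large enough in terms of $(d,D,\beta)$.
Constants depend only on the parameters of the model and, in lower bounds, on
the margin in the condition on $f_0$.

\subsection{FLIPD Field and Its Finite-Scale Expansion}

Write $q_{\sigma,x}(u):=\|u-x\|^2/\sigma^2$ and
$K_{\sigma,x}:=e^{-q_{\sigma,x}/2}$. Differentiating in \eqref{eq:flipd} gives
\[
 T_\sigma(x;P)=\frac{N_\sigma(x)}{Z_\sigma(x)},\qquad
 Z_\sigma(x):=\int K_{\sigma,x}\,\dd P,\qquad
 N_\sigma(x):=\int q_{\sigma,x}K_{\sigma,x}\,\dd P.
\]
Our starting point is that this ratio is close to a polynomial in $\sigma^2$.

\begin{theorem}[Finite-scale expansion]\label{thm:expansion}
Let $\mu:=\alpha\wedge\beta$. For every $P\in\cP_{\alpha,\beta}$ and every $x$
in its support, there is a polynomial $\Pi_x$ of degree less than $\mu/2$,
with $\Pi_x(0)=d$ and uniformly bounded coefficients, such that
\[
 |T_\sigma(x;P)-\Pi_x(\sigma^2)|\lesssim\sigma^\mu\qquad\text{for all }\sigma>0.
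\]
In particular, $|T_\sigma(x;P)-d|\lesssim\sigma^{\alpha\wedge2}$.
\end{theorem}

Although the volume element has only $\beta-1$ derivatives, it has an
expansion of order $\beta$ at the center of a chart. This is why no derivative
is lost in the exponent $\mu$.

\subsection{Minimax Lower Bounds}

An estimator $\hT$ is a Borel function of i.i.d.\ observations
$X_1,\ldots,X_n\sim P$ and of a query $x\in\R^D$. Its risk is
\[
 \mathcal R_{n,\sigma}(\hT,P):=\E\int|\hT(x)-T_\sigma(x;P)|^2\,\dd P(x).
\]
The minimax risks for a known and for an unknown manifold are
\[
 \fR_{n,\sigma}(\cM):=\inf_{\hT}\sup_{P\in\cP_\alpha(\cM)}
   \mathcal R_{n,\sigma}(\hT,P),\qquad
 \fR^*_{n,\sigma}:=\inf_{\hT}\sup_{P\in\cP_{\alpha,\beta}}
   \mathcal R_{n,\sigma}(\hT,P).
\]
The first is the quantity studied by \citet{seo2026}. In both, $d$ is a
parameter of the model.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
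The following hold for every $n\ge1$.
\begin{enumerate}
\item[(a)] If $\alpha\le\beta$ and $\cM\in\mathcal C^\beta$, then
$\fR_{n,\sigma}(\cM)\gtrsim\rho_n(\sigma)$ for all $\sigma>0$.
\item[(b)] For all $\alpha>0$ and $\beta\ge2$, we have
$\fR^*_{n,\sigma}\gtrsim\rho_n(\sigma)$ for all $\sigma>0$, and
\[
 \fR^*_{n,\sigma}\gtrsim\sigma^4n^{-2(\beta-2)/d}
 \qquad\text{for }0<\sigma\le n^{-1/d}.
\]
\end{enumerate}
\end{theorem}

When $\alpha>2$ and $\sigma\ll h_n$, the least favorable density perturbations
have width $h_n$, and the field responds to their Laplacian. The last bound
perturbs the manifold instead. The query then carries information, since it is
a point of the manifold. \citet{aamari2019} meet the same difficulty for
curvature at a random point and use a conditional Assouad lemma. We use a
family in which, at each query in a set of positive mass, the manifold can be
bent without moving the query.

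\subsection{Extrapolated Denoising Score Matching}

Let $\widehat Z_\sigma$ and $\widehat N_\sigma$ be the empirical versions of
$Z_\sigma$ and $N_\sigma$. \citet{seo2026} show that inserting the exact
minimizer of the empirical DSM loss \citep{vincent2011} into \eqref{eq:flipd}
produces $\widehat N_\sigma/\widehat Z_\sigma$. Following them, we clip this
ratio:
\[
 \hT_\sigma(x):=\{\widehat N_\sigma(x)/\widehat Z_\sigma(x)\}\wedge T_{\max}.
\]
Here $T_{\max}\ge d+2$ is a constant that bounds the field at all scales
(Lemma~\ref{lem:local}).

At small $\sigma$ we evaluate this estimator only at larger scales, and
interpolate between those values and the value $d$ at scale zero. Fix an
integer $m\ge1$, and let $\ell_0,\ldots,\ell_m$ be the Lagrange polynomials
for the nodes $0,1,\ldots,m$. For $\sigma\le h\le1$ define
\begin{equation}\label{eq:extrap}
 \tT_{\sigma,h}(x):=d+\sum_{j=1}^m\ell_j(\sigma^2/h^2)\,
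 \{\hT_{\sqrt j\,h}(x)-d\}.
\end{equation}
This estimator uses the data only through the distances $\|X_i-x\|$, and
$\tT_{\sigma,\sigma}=\hT_\sigma$. For $m=1$ it is $d+(\sigma/h)^2(\hT_h-d)$.

\begin{proposition}[Extrapolation error]\label{prop:extrap}
Let $\alpha\le\beta\wedge(2m+2)$. Uniformly over $P\in\cP_{\alpha,\beta}$, over
$x$ in its support, and over $\sigma\le h\le1$,
\[
 \E|\tT_{\sigma,h}(x)-T_\sigma(x;P)|^2
 \lesssim\Big(\frac\sigma h\Big)^4\Big(\frac1{nh^d}+h^{2\alpha}\Big)
 +\sigma^{2\alpha}.
\]
\end{proposition}

\subsection{Minimax Upper Bounds}

Taking $h=h_n$ settles the case $\alpha\le\beta$. If $\alpha>\beta$, the
expansion in Theorem~\ref{thm:expansion} stops at order $\beta$. We then
separate geometry from density. A $C^\beta$ graph is passed through the
observations near $x$, a polynomial density is fitted on it at bandwidth
$h_n$, and the field of the fitted pair is evaluated at scale $\sigma$.

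\begin{theorem}[Matching upper bounds]\label{thm:upper}
For all $\alpha>0$, $\beta\ge2$, $n\ge1$ and $\sigma>0$, there is an estimator
$\hT$ such that
\begin{equation}\label{eq:upper}
 \sup_{P\in\cP_{\alpha,\beta}}\ \sup_{x\in\operatorname{supp}P}
 \E|\hT(x)-T_\sigma(x;P)|^2
 \lesssim\rho_n(\sigma)+\sigma^4n^{-2(\beta-2)/d}\,\mathbf 1\{\sigma<h_n\}.
\end{equation}
Consequently, uniformly in $n\ge1$:
\begin{enumerate}
\item[(i)] if $\alpha\le\beta$ and $\cM\in\mathcal C^\beta$, then
$\fR_{n,\sigma}(\cM)\asymp\rho_n(\sigma)$ for all $\sigma>0$;
\item[(ii)] if $\beta\ge\beta_*$, then $\fR^*_{n,\sigma}\asymp\rho_n(\sigma)$
for all $\sigma>0$;
\item[(iii)] if $\beta<\beta_*$, then $\fR^*_{n,\sigma}\asymp\rho_n(\sigma)$
for $\sigma\ge h_n$, while for $\sigma\le n^{-1/d}$
\[
 \fR^*_{n,\sigma}\asymp\sigma^4n^{-2(\beta-2)/d}
 =n^{2(\beta_*-\beta)/d}\rho_n(\sigma).
\]
\end{enumerate}
\end{theorem}

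\begin{remark}[The hardest scale]
The function $\rho_n$ increases up to $h_n$ and decreases afterwards. In cases
(i) and (ii), the supremum of the minimax risk over all noise scales therefore
has order $n^{-2\alpha/(2\alpha+d)}$. Below $h_n$, the constant estimator $d$
is rate optimal when $\alpha\le2$, and it can be improved when $\alpha>2$.
\end{remark}

The bandwidth in \eqref{eq:extrap} can be selected by the method of
\citet{lepski1991}. Since $\rho_{2n}\asymp\rho_n$, we may suppose that $2n$
observations are available. Compute $\tT_{\sigma,h}$ from the first $n$, and
let $\|\cdot\|_n$ be the empirical $L^2$ norm of the other $n$. For $\sigma<1$
put
\[
 h_0:=\sigma\vee n^{-1/d},\qquad
 \mathcal H:=\{2^kh_0:k=0,1,\ldots\}\cap(0,1],\qquad
 V(h):=(\sigma/h)^2(nh^d)^{-1/2},
\]
and
\[
 \widehat h:=\max\big\{h\in\mathcal H:
 \|\tT_{\sigma,h}-\tT_{\sigma,h'}\|_n\le\Gamma V(h')
 \text{ for all }h'\in\mathcal H\text{ with }h'\le h\big\}.
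\]
Set $\hT^{\rm ad}_\sigma:=\tT_{\sigma,\widehat h}$ for $\sigma<1$, and
$\hT^{\rm ad}_\sigma:=\hT_\sigma$ for $\sigma\ge1$.

\begin{theorem}[Adaptation]\label{thm:adaptive}
There is a constant $\Gamma$, independent of $\alpha$, $\beta$ and $L_f$, such
that whenever $\alpha\le\beta\wedge(2m+2)$,
\[
 \sup_{P\in\cP_{\alpha,\beta}}\mathcal R_{2n,\sigma}(\hT^{\rm ad}_\sigma,P)
 \lesssim\rho_n(\sigma)\qquad\text{for all }n\ge1,\ \sigma>0.
\]
\end{theorem}

\subsection{Exact Minimax Constant}

\begin{theorem}[Exact constant]\label{thm:constant}
Let $\cM\in\mathcal C^\beta$ and $\kappa_d:=d(d+2)/\{4(4\pi)^{d/2}\}$. If
$\sigma=\sigma_n\to0$ and $n\sigma^d\to\infty$, then, uniformly over
$P\in\cP_\alpha(\cM)$,
\begin{equation}\label{eq:dsm-exact}
 \mathcal R_{n,\sigma}(\hT_\sigma,P)
 =\{1+o(1)\}\frac{\kappa_d\vol(\cM)}{n\sigma^d}.
\end{equation}
If in addition $\alpha\le\beta$ and $\sigma/h_n\to\infty$, then
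\begin{equation}\label{eq:minimax-exact}
 \fR_{n,\sigma}(\cM)=\{1+o(1)\}\frac{\kappa_d\vol(\cM)}{n\sigma^d}.
\end{equation}
\end{theorem}

For $\alpha\le\beta$, the DSM estimator is thus asymptotically minimax when
$h_n\ll\sigma\ll1$. When $n^{-1/d}\ll\sigma\ll h_n$, its risk at every $P$
exceeds the minimax risk by a factor of order
$(h_n/\sigma)^{d+2(\alpha\wedge2)}$.

\section{Conclusion}

The minimax risk for the FLIPD field peaks at the nonparametric bandwidth
$h_n$. Below that scale the field is best estimated from larger noise levels.
Not knowing the manifold leaves the rate unchanged at all scales precisely
when $\beta\ge\beta_*$.

One range remains undetermined. For $\beta<\beta_*$ and
$n^{-1/d}\ll\sigma\ll h_n$, we show only that
$\rho_n(\sigma)\lesssim\fR^*_{n,\sigma}\lesssim
\sigma^4n^{-2(\beta-2)/d}\wedge(n\sigma^d)^{-1}$. We have also not treated
stratified supports or scores learned by neural networks, two directions
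proposed by \citet{seo2026}.

\appendix
\counterwithin{theorem}{section}
\section*{\Huge Appendix}

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}

We write $A\lesssim B$ or $A=O(B)$ for $|A|\le CB$, and $A\asymp B$ for a
two-sided bound. The constants $c,C>0$ depend only on the quantities allowed
in Section~\ref{sec:model} and on $m$. Matrices and multilinear maps carry
operator norms. For a random variable $Y$, put $\|Y\|_{L^k}:=(\E|Y|^k)^{1/k}$.
For $a>0$ let $s_a:=\lceil a\rceil-1$ and
\[
 \|g\|_{C^a}:=\max_{j\le s_a}\|D^jg\|_\infty
 +\sup_{v\ne v'}\frac{\|D^{s_a}g(v)-D^{s_a}g(v')\|}{\|v-v'\|^{a-s_a}}.
\]
When $x$ and $\sigma$ are fixed we drop them from $F_x$, $U_x$, $G_x$,
$q_{\sigma,x}$ and $K_{\sigma,x}$. An integral over $\cM$ with no measure
displayed is taken with respect to $\vol_\cM$.

\subsection{Probability Inequalities}

If $P\wedge P'$ has total mass $a$, then every real statistic $\widehat t$ of
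$n$ observations satisfies
\begin{equation}\label{eq:two-point}
 \E_P(\widehat t-t)^2+\E_{P'}(\widehat t-t')^2\ge\tfrac12a^n(t-t')^2,
\end{equation}
because both product laws dominate $(P\wedge P')^{\otimes n}$.

For a fixed bounded function $g$, let $\|g\|_P$ be its $L^2(P)$ norm.
Bernstein's inequality for $g^2$ gives, for $t>0$,
\begin{equation}\label{eq:bernstein}
 \PP\big\{(\|g\|_P^2-2\|g\|_n^2)\vee(\|g\|_n^2-2\|g\|_P^2)
 >3\|g\|_\infty^2t/n\big\}\le2e^{-t}.
\end{equation}

Finally, let $Y=\sup_\varphi n^{-1}\sum_i\varphi(X_i)$ over a countable
symmetric class of centered functions with $|\varphi|\le b$ and variance at
most $v$. The inequality of \citet{bousquet2002} implies
\begin{equation}\label{eq:bousquet}
 \PP\{Y>2\E Y+\sqrt{2vt/n}+2bt/n\}\le e^{-t}.
\end{equation}

\section{Local Geometry and Kernel Localization}\label{app:geometry}

Let $J_G:=\det(I_d+DG^\top DG)^{1/2}$ be the volume element of a chart. Since
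$\beta\ge2$, the map $DG$ is $L$-Lipschitz, and hence
\begin{equation}\label{eq:chart}
 \|G(v)\|\le\tfrac L2\|v\|^2,\qquad\|DG(v)\|\le L\|v\|,\qquad
 1\le J_G(v)\le1+C\|v\|^2.
\end{equation}
Also $\|F(v)-x\|^2=\|v\|^2+\|G(v)\|^2$. Put $\bar r:=(r_0/4)\wedge(2L)^{-1}$.
Then
\begin{equation}\label{eq:balls}
 \begin{aligned}
 \cM\cap B_D(x,r)&\subset F(B_d(0,r))&&\text{for }r\le r_0,\\
 F(B_d(0,r))&\subset B_D(x,2r)&&\text{for }r\le2\bar r.
 \end{aligned}
\end{equation}
The constants in this appendix do not depend on $\alpha$, $\beta$ or $L_f$.
The first lemma extends Lemmas~B.3 and~E.1 and the upper bound of
\citet{seo2026} to our model and to all scales.

\begin{lemma}\label{lem:local}
Let $P\in\cP_{\alpha,\beta}$ have support $\cM$, and let $x\in\cM$. Then
$\operatorname{diam}\cM\le C$, and for all $r,\sigma,a>0$,
\begin{equation}\label{eq:local}
 \vol(\cM\cap B_D(x,r))\asymp(r\wedge1)^d,\quad
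 \int_\cM e^{-aq}\le C_a\sigma^d,\quad
 Z_\sigma\asymp(\sigma\wedge1)^d,\quad 0\le T_\sigma\le C.
\end{equation}
Moreover,
\begin{align}
 |\hT_\sigma-T_\sigma|
 &\le\{|\widehat N_\sigma-N_\sigma|
   +\hT_\sigma|\widehat Z_\sigma-Z_\sigma|\}/Z_\sigma,\label{eq:ratio}\\
 \E|\hT_\sigma(x)-T_\sigma(x)|^2
 &\lesssim n^{-1}(\sigma\wedge1)^{-d}(\sigma\vee1)^{-4}.\label{eq:dsm}
\end{align}
\end{lemma}

\begin{proof}
The volume bound follows from \eqref{eq:chart}, \eqref{eq:balls} and
$\vol(\cM)\le1/c_-$. It bounds the size of any $\bar r$-separated subset of
$\cM$, and connectedness then bounds the diameter. Next,
\[
 \int_\cM e^{-aq}=\int_0^\infty ae^{-at}\vol\{q<t\}\,\dd t\le C_a\sigma^d.
\]
Restricting to $B_D(x,\sigma)$ gives the lower bound on $Z_\sigma$. The upper
bounds on $Z_\sigma$ and $T_\sigma$ follow from $(1+q)K\le Ce^{-q/4}$.

If no clipping occurs, then
$Z_\sigma(\hT_\sigma-T_\sigma)
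=\widehat N_\sigma-N_\sigma-\hT_\sigma(\widehat Z_\sigma-Z_\sigma)$. If
clipping occurs, the left side of this identity is nonnegative and at most the
right side. This proves \eqref{eq:ratio}. For $\sigma\le1$, both empirical
moments have variance $O(\sigma^d/n)$. For $\sigma\ge1$, we have
$q\le C\sigma^{-2}$ on $\cM$. Hence $\hT_\sigma\le C\sigma^{-2}$,
$\operatorname{Var}\widehat N_\sigma\le C\sigma^{-4}/n$ and
$\operatorname{Var}\widehat Z_\sigma\le1/n$. In both cases \eqref{eq:ratio}
gives \eqref{eq:dsm}.
\end{proof}

Let $k_0(t):=(2\pi)^{-d/2}e^{-t/2}$ and $k_1(t):=(t-d)k_0(t)$. Gaussian
moments give the following integrals over $\R^d$, in which $k_i$ stands for
$k_i(\|w\|^2)$:
\begin{equation}\label{eq:moments}
 \int k_0=1,\qquad\int k_1=0,\qquad\int k_1w_1^2=2,\qquad\int k_1^2=\kappa_d.
\end{equation}
For a bounded function $g$ on $\cM$ and a function $p$ on $B_d(0,\bar r)$,
define
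\begin{align*}
 A_i(g)&:=\sigma^{-d}\int_\cM k_i(q)\,g,\\
 I_i(G,p)&:=\int_{\|w\|<\bar r/\sigma}
 k_i\big(\|w\|^2+\sigma^{-2}\|G(\sigma w)\|^2\big)\,
 p(\sigma w)J_G(\sigma w)\,\dd w.
\end{align*}
By \eqref{eq:balls}, points of $\cM$ outside $F(B_d(0,\bar r))$ are at
distance at least $\bar r$ from $x$. Thus, for $\sigma\le1$,
\begin{equation}\label{eq:AI}
 T_\sigma(x;P)-d=\frac{A_1(f)}{A_0(f)},\qquad A_0(f)\asymp1,\qquad
 A_i(g)=I_i(G,g\circ F)+O(\|g\|_\infty e^{-c/\sigma^2}).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $\sigma\le1$. For every map $G$ satisfying \eqref{eq:chart} and every
fixed multi-index $\nu$,
\begin{equation}\label{eq:flat1}
 I_i(G,v^\nu)=\sigma^{|\nu|}
 \Big\{\int_{\R^d}k_i(\|w\|^2)w^\nu\,\dd w+O(\sigma^2)\Big\}.
\end{equation}
If $k(t)$ is a fixed polynomial times $e^{-at}$ with $a>0$, then
\begin{equation}\label{eq:flat2}
 \sigma^{-d}\!\int_\cM k(q)=\int_{\R^d}k(\|w\|^2)\,\dd w+O(\sigma^2),\qquad
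 \sigma^{-d}\!\int_\cM k(q(u))(u-x)=O(\sigma^2).
\end{equation}
\end{lemma}

\begin{proof}
At $u=F(\sigma w)$, \eqref{eq:chart} shows that the argument of the kernel
lies between $\|w\|^2$ and $\|w\|^2+C\sigma^2\|w\|^4$. It also gives
$J_G=1+O(\sigma^2\|w\|^2)$ and $u-x=\sigma Uw+O(\sigma^2\|w\|^2)$. The kernel
and its derivative decay exponentially, so these errors integrate to
$O(\sigma^2)$ and all tails are $O(e^{-c/\sigma^2})$. The term $\sigma Uw$ is
odd and integrates to zero against $k(\|w\|^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:expansion}}\label{app:expansion}

\begin{proof}
Let $Q$ be the Taylor polynomial of $G$ at $0$ of degree $s_\beta$. It has no
constant or linear term. On $B_d(0,\bar r)$ we have
$\|G-Q\|\le C\|v\|^\beta$ and $\|DG-DQ\|\le C\|v\|^{\beta-1}$. Both $G$ and
$Q$ are $O(\|v\|^2)$, and their derivatives are $O(\|v\|)$. Therefore
\[
 \|G\|^2-\|Q\|^2=O(\|v\|^{\beta+2}),\qquad
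 DG^\top DG-DQ^\top DQ=O(\|v\|^\beta),
\]
and so $J_G-J_Q=O(\|v\|^\beta)$. The function $J_Q$ is smooth with uniformly
bounded derivatives of each order. Multiplying Taylor expansions of $J_Q$ and
$f\circ F$ gives $(f\circ F)J_G=p+O(\|v\|^\mu)$, where $p$ is a polynomial of
bounded degree and coefficients with $p(0)=f(x)$.

Every derivative of $k_i$ is $O(e^{-t/4})$ on $[0,\infty)$. The mean value
theorem and \eqref{eq:AI} now give, for $\sigma\le1$,
\[
 A_i(f)=S_i(\sigma)+O(\sigma^\mu),\qquad
 S_i(\sigma):=\int_{\R^d}
 k_i\big(\|w\|^2+\|Q(\sigma w)/\sigma\|^2\big)\,p(\sigma w)\,\dd w.
\]
The map $Q(\sigma w)/\sigma$ is a polynomial in $(\sigma,w)$ that vanishes at
$\sigma=0$. For $|\sigma|\le1$, each $\sigma$-derivative of the integrand is
thus bounded by a polynomial in $\|w\|$ times $e^{-\|w\|^2/4}$. Hence $S_i$ is
smooth on $[-1,1]$ with uniformly bounded derivatives of each order. The
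substitution $w\mapsto-w$ shows that $S_i$ is even. By \eqref{eq:moments},
$S_0(0)=f(x)\ge c_-$ and $S_1(0)=0$.

On a fixed interval $[-\sigma_1,\sigma_1]$, the function $d+S_1/S_0$ is
therefore smooth and even, has uniformly bounded derivatives, and equals $d$
at $0$. For $0<\sigma\le\sigma_1$ it differs from $T_\sigma$ by
$O(\sigma^\mu)$. Its Taylor polynomial of degree $s_\mu$ has the form
$\Pi_x(\sigma^2)$, which proves the expansion for $\sigma\le\sigma_1$. For
$\sigma>\sigma_1$, both $T_\sigma$ and $\Pi_x(\sigma^2)$ are $O(\sigma^\mu)$.
The last assertion follows because $\mu\wedge2=\alpha\wedge2$ and $T_\sigma$
is bounded.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The van Trees Scheme}

Fix $\cM\in\mathcal C^\beta$ and suppose that $\alpha\le\beta$. Given bounded
functions $b_1,\ldots,b_J$ and $\delta>0$, put
\[
 w_\theta:=1+\sum_j\theta_jb_j,\qquad
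 f_\theta:=\frac{w_\theta}{\int_\cM w_\theta},\qquad
 P_\theta:=f_\theta\vol_\cM,\qquad\theta\in[-\delta,\delta]^J.
\]
Let $\iota:=\sup_\theta\sup_\cM|w_\theta-1|$. For $\lambda\in\R^J$, let
$g_\lambda:=\sum_j\lambda_jb_j$, and let $\partial_\lambda$ denote the
derivative in $\theta$ along $\lambda$. The normalizing constant cancels in
the field, so
\begin{equation}\label{eq:derivative}
 \partial_\lambda T_\sigma(x;P_\theta)
 =\frac{\int_\cM\{q-T_\sigma(x;P_\theta)\}Kg_\lambda}{\int_\cM Kw_\theta}
 =\frac{A_1(g_\lambda)-\{T_\sigma(x;P_\theta)-d\}A_0(g_\lambda)}
       {A_0(w_\theta)}.
\end{equation}
The next lemma is the van Trees inequality \citep{gill1995}, applied in a
direction that depends on the query.

\begin{lemma}\label{lem:vantrees}
Suppose that $\iota\le1/2$ and that every $P_\theta$ lies in
$\cP_\alpha(\cM)$. Then, for every measurable map $x\mapsto\lambda(x)\ne0$,
\[
 \fR_{n,\sigma}(\cM)\ge f_0\,\frac{1-\iota}{1+\iota}\int_\cM
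 \frac{\{\inf_\theta\partial_{\lambda(x)}T_\sigma(x;P_\theta)\}_+^2}
 {nf_0(1-\iota)^{-2}\int_\cM g_{\lambda(x)}^2
  +\pi^2\|\lambda(x)\|^2/\delta^2}\,\dd\vol_\cM(x).
\]
\end{lemma}

\begin{proof}
Draw $\theta$ from the density
$\varpi(\theta)=\prod_j\delta^{-1}\cos^2\{\pi\theta_j/(2\delta)\}$, whose
Fisher information matrix is $\pi^2\delta^{-2}I_J$. Fix $x$, put
$\lambda=\lambda(x)$, and let
$S:=\partial_\lambda\log\{\varpi(\theta)\prod_if_\theta(X_i)\}$. Since
$\varpi$ vanishes on the boundary of the cube, integration by parts gives
\[
 \E[\{\hT(x)-T_\sigma(x;P_\theta)\}S]=\E\,\partial_\lambda T_\sigma(x;P_\theta)
\]
under the joint law, for every estimator with finite Bayes risk at $x$. The
score $\partial_\lambda\log f_\theta$ is $g_\lambda/w_\theta$ minus its
$P_\theta$-mean. Its variance is at most
$f_0(1-\iota)^{-2}\int_\cM g_\lambda^2$. Hence $\E S^2$ is at most the
denominator in the statement. By Cauchy--Schwarz, the Bayes risk at $x$ is at
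least the integrand. Integrate over $x$ and use
$f_\theta\ge f_0(1-\iota)/(1+\iota)$.
\end{proof}

For $s\le1$, let $a_1,\ldots,a_J$ be a maximal $s$-separated subset of $\cM$.
Fix $\psi\in C_c^\infty(B_D(0,3))$ with $0\le\psi\le1$ and $\psi=1$ on
$B_D(0,2)$. Put $\psi_j(u):=\psi((u-a_j)/s)$.

\begin{lemma}\label{lem:bumps}
Suppose that $b_j\in C_c^\infty(B_D(a_j,3s))$ and
$\|D^kb_j\|_\infty\le C_ks^{-k}$ for all $j,k$. There is a constant $c_b>0$
such that, with $\delta=c_bs^\alpha$, every $P_\theta$ lies in
$\cP_\alpha(\cM)$ and $\iota\le s^\alpha/2$.
\end{lemma}

\begin{proof}
The balls $B_D(a_j,3s)$ have bounded overlap. So $H:=\sum_j\theta_jb_j$
satisfies $\|D^kH\|_\infty\le C\delta s^{-k}$ for $k\le s_\alpha+1$. The map
$(D^kH)\circ F_x$, $k\le s_\alpha$, has sup norm $O(\delta s^{-k})$ and
Lipschitz constant $O(\delta s^{-k-1})$. Its H\"older seminorm of exponent
$\alpha-s_\alpha$ is therefore $O(\delta s^{-\alpha})$. Since
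$\alpha\le\beta$, the derivatives of $F_x$ of orders $1,\ldots,s_\alpha$ are
bounded and uniformly H\"older of the same exponent. The chain rule gives
$\|H\circ F_x\|_{C^\alpha}\le C\delta s^{-\alpha}=Cc_b$, and
$\iota\le Cc_bs^\alpha$. For small $c_b$, the claim follows from
$c_-<f_0<c_+\wedge L_f$.
\end{proof}

\subsection{Proof of Part (a)}

\begin{proof}
\emph{Small scales.} Let $\Lambda\ge1$ be a constant to be chosen. Set
\[
 s:=\begin{cases}\Lambda\sigma,&\alpha\le2,\\
 \Lambda(\sigma\vee h_n),&\alpha>2,\end{cases}
 \qquad b_j(u):=\psi_j(u)\,\frac{\|u-a_j\|^2}{s^2}.
\]
Lemma~\ref{lem:bumps} applies when $s\le1$. Given $x$, take the first $j$ with
$\|x-a_j\|<s$, and let $\lambda(x)$ be the $j$th coordinate vector. Put
$b^\circ(u):=\|u-a_j\|^2/s^2$, so that
\[
 s^2b^\circ(u)=\sigma^2q(u)+2\langle u-x,x-a_j\rangle+\|x-a_j\|^2.
\]
By \eqref{eq:moments} and \eqref{eq:flat2},
$A_1(b^\circ)=(\sigma/s)^2\{2d+O(s)\}$. The functions $b_j$ and $b^\circ$
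agree on $B_D(x,s)$. Outside this ball $q\ge\Lambda^2$, and
\[
 |b_j-b^\circ|\le4(\sigma/s)^2q\le4(\sigma/s)^2\Lambda^{-2}q^2.
\]
Hence $A_1(b_j-b^\circ)=O\{(\sigma/s)^2\Lambda^{-2}\}$ by \eqref{eq:local}.
Also $A_0(b_j)=O(1)$ and $A_0(w_\theta)\asymp1$. Theorem~\ref{thm:expansion}
and \eqref{eq:derivative} give
\[
 A_0(w_\theta)\,\partial_{\lambda(x)}T_\sigma(x;P_\theta)
 =(\sigma/s)^2\big\{2d+O\big(s+\Lambda^{-2}
   +s^2\sigma^{(\alpha\wedge2)-2}\big)\big\},
\]
with constants independent of $\Lambda$. The last error term equals
$\Lambda^2\sigma^\alpha$ if $\alpha\le2$, and $s^2$ if $\alpha>2$. Fix
$\Lambda$ large, and then $\sigma_0$ small and $n_0$ large. For
$\sigma\le\sigma_0$ and $n\ge n_0$ we obtain $s\le1$ and
$\partial_{\lambda(x)}T_\sigma\ge c(\sigma/s)^2$ for all $x$ and $\theta$.
Since $\int_\cM b_j^2\le Cs^d$, Lemma~\ref{lem:vantrees} yields
\[
 \fR_{n,\sigma}(\cM)\gtrsim\frac{(\sigma/s)^4}{ns^d+s^{-2\alpha}}
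 \asymp\rho_n(\sigma).
\]
The minimax risk is nonincreasing in $n$, and $\rho_n\asymp\rho_{n_0}$ for
$n\le n_0$. So the bound holds for all $n$.

\emph{Large scales.} Let $\sigma\ge\sigma_0$, so that
$\rho_n(\sigma)\asymp(n\sigma^4)^{-1}$. Take $J=1$ and $\lambda=1$, and define
\[
 \phi_{x,\theta}(u):=
 \frac{\{\|u-x\|^2-\sigma^2T_\sigma(x;P_\theta)\}K_{\sigma,x}(u)}
      {\int_\cM K_{\sigma,x}w_\theta}.
\]
Fix $x_0\in\cM$ and set $b_1:=\phi_{x_0,0}$, which is well defined because
$w_0=1$. On bounded sets, $K_{\sigma,x}(u)$ is bounded below and has bounded
derivatives of each order in $(x,u)$, uniformly in $\sigma\ge\sigma_0$. The
number $\sigma^2T_\sigma(x;P_\theta)$ is the mean of $\|u-x\|^2$ under the
weight $Kw_\theta$, so it is of order one. It follows that $b_1$ has bounded
derivatives on bounded sets and that $b_1(x_0)\le-c$. Thus
$\int_\cM b_1^2\ge2c'$ for a constant $c'>0$. As in Lemma~\ref{lem:bumps},
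$P_\theta\in\cP_\alpha(\cM)$ for $|\theta|\le\delta$ if $\delta$ is a small
constant. Moreover, $\phi_{x,\theta}(u)$ is uniformly Lipschitz in
$(x,\theta)$. After decreasing $\delta$, \eqref{eq:derivative} gives
\[
 \sigma^2\partial_\theta T_\sigma(x;P_\theta)=\int_\cM\phi_{x,\theta}b_1\ge c'
 \qquad\text{for }\|x-x_0\|\le\delta,\ |\theta|\le\delta.
\]
Lemma~\ref{lem:vantrees} now gives
$\fR_{n,\sigma}(\cM)\gtrsim(n\sigma^4)^{-1}$.
\end{proof}

\subsection{Bending the Manifold at a Fixed Query}

Fix a compact connected $C^\infty$ hypersurface
$\cM_0\subset\R^{d+1}\subset\R^D$ without boundary whose intersection with
$B_d(0,1)\times(-1,1)$ is the graph of $g_0(y):=y_1^2/2$. For example, take
the boundary of a smooth convex body with a large flat face and apply the
shear $(y,t)\mapsto(y,t+y_1^2/2)$.

Let $\eta>0$ be small and $\Lambda\ge1$ large. Put $s:=\Lambda n^{-1/d}$, and
assume that $n$ is large enough that $s\le\eta$. Until the end of
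Lemma~\ref{lem:bend}, constants do not depend on $\eta$ or $\Lambda$. Now let
$a_1,\ldots,a_J$ be the points of $7s\mathbb Z^d\cap B_d(0,\eta)$, and let
$\psi$ be a cutoff as above, but on $\R^d$. For
$\theta\in\Theta:=[-1,1]^{3J}$ define
\[
 g_\theta(y):=g_0(y)+\eta s^\beta\sum_{j=1}^J\psi\Big(\frac{y-a_j}s\Big)
 \sum_{l=0}^2\theta_{jl}\Big(\frac{y_1-a_{j1}}s\Big)^l.
\]
The summands have disjoint supports inside $B_d(0,4\eta)$, and
$\|D^k(g_\theta-g_0)\|_\infty\le C_k\eta s^{\beta-k}$. Hence
\begin{equation}\label{eq:gtheta}
 \|g_\theta-g_0\|_{C^\beta}+\|D^2(g_\theta-g_0)\|_\infty\le C\eta.
\end{equation}
Replace the graph of $g_0$ in $\cM_0$ by that of $g_\theta$, and call the
result $\cM_\theta$. Let $P_\theta$ now denote the uniform law on
$\cM_\theta$. For small $\eta$, the hypersurface $\cM_\theta$ equals $\cM_0$
outside $B_d(0,\frac12)\times(-\frac12,\frac12)$. Inside
$B_d(0,1)\times(-1,1)$ it is a graph of bounded $C^\beta$ norm. The inverse
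function theorem therefore provides tangent charts whose radius and $C^\beta$
norm are controlled in terms of $(d,D,\beta)$. The volume of $\cM_\theta$ is
within a factor $2$ of that of $\cM_0$. By the nondegeneracy assumption of
Section~\ref{sec:model}, every $P_\theta$ belongs to $\cP_{\alpha,\beta}$.

Let $y\in B_d(a_j,s)$ and $z:=(y_1-a_{j1})/s$. Let $\tau(y)\in\R^{3J}$ have
$j$th block $\frac12(z^2,-2z,1)$ and all other entries zero. Then
\[
 g_{\theta+\tau(y)}=g_\theta+\tfrac12\eta s^{\beta-2}\chi,\qquad
 \chi(y'):=\psi\Big(\frac{y'-a_j}s\Big)(y_1'-y_1)^2.
\]
Since $\chi(y)=0$, the point $x=(y,g_\theta(y))$ lies on both $\cM_\theta$ and
$\cM_{\theta+\tau(y)}$.

\begin{lemma}\label{lem:bend}
If $\eta$ is small enough and $\Lambda$ is large enough, then for
$\sigma\le n^{-1/d}$ and $\theta,\theta+\tau(y)\in\Theta$,
\[
 T_\sigma(x;P_{\theta+\tau(y)})-T_\sigma(x;P_\theta)
 \ge\tfrac14\eta s^{\beta-2}\sigma^2.
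\]
\end{lemma}

\begin{proof}
For $0\le t\le\eta s^{\beta-2}/2$, the function $g^t:=g_\theta+t\chi$ belongs
to the family, because $\Theta$ is convex. Let $A_i^t$ be $A_i(1)$ computed at
$x$ on the corresponding manifold. It suffices to show that
$\partial_t(A_1^t/A_0^t)\ge\sigma^2/2$. Note that
$\sigma\le s/\Lambda\le\eta$.

The vector $\mathsf a:=\nabla g^t(y)$ does not depend on $t$, and
$\|\mathsf a\|\le C\eta$. Write
\[
 \xi(w):=\frac{g^t(y+\sigma w)-g^t(y)}\sigma=\mathsf a\cdot w+\sigma\gamma(w),
 \qquad\chi_\sigma(w):=\frac{\chi(y+\sigma w)}{\sigma^2}.
\]
By \eqref{eq:gtheta},
\begin{equation}\label{eq:gamma}
 \gamma(w)=\tfrac12w_1^2+O(\eta\|w\|^2),\qquad
 \nabla\gamma(w)=(w_1,0,\ldots,0)+O(\eta\|w\|).
\end{equation}
The function $\chi_\sigma$ is supported in $\|w\|\le4s/\sigma$ and equals
$w_1^2$ for $\|w\|\le\Lambda$. It satisfies $|\chi_\sigma|\le\|w\|^2$ and
$\|\nabla\chi_\sigma\|\le C\|w\|$.

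The graph contributes
$\int k_i(\|w\|^2+\xi^2)(1+\|\nabla\xi\|^2)^{1/2}\,\dd w$ to $A_i^t$, and the
rest of the manifold does not move with $t$. Since
$\partial_t\xi=\sigma\chi_\sigma$, we get
$\partial_tA_i^t=\sigma\int H_i(w,\xi(w),\nabla\xi(w))\,\dd w$, where
\[
 H_i(w,\xi,\zeta):=2k_i'(\|w\|^2+\xi^2)\,\xi\chi_\sigma\sqrt{1+\|\zeta\|^2}
 +k_i(\|w\|^2+\xi^2)\frac{\zeta\cdot\nabla\chi_\sigma}{\sqrt{1+\|\zeta\|^2}}.
\]
The tangent plane contributes exactly zero, because
\[
 H_i(w,\mathsf a\cdot w,\mathsf a)=(1+\|\mathsf a\|^2)^{-1/2}
 \operatorname{div}_w
 \big\{k_i(\|w\|^2+(\mathsf a\cdot w)^2)\,\chi_\sigma(w)\,\mathsf a\big\}
\]
is the divergence of a compactly supported field. Subtract this term and apply
the mean value theorem in $(\xi,\zeta)$, with increment
$\sigma(\gamma,\nabla\gamma)$. On the support of $\chi_\sigma$, the
intermediate points have norm at most $C\eta(1+\|w\|)^2$ and bounded $\zeta$.
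For bounded $\zeta$, the second derivatives of $H_i$ in $(\xi,\zeta)$ are
$O(e^{-\|w\|^2/8})$. We may therefore evaluate the first derivatives at
$(\xi,\zeta)=(0,0)$, at a total cost $O(\eta)$. Writing $k_i$ for
$k_i(\|w\|^2)$,
\begin{align*}
 \sigma^{-2}\partial_tA_i^t
 &=\int\{2k_i'\chi_\sigma\gamma+k_i\nabla\chi_\sigma\cdot\nabla\gamma\}\,\dd w
   +O(\eta)\\
 &=\int_{\R^d}\{k_i'w_1^4+2k_iw_1^2\}\,\dd w+O(\eta+\Lambda^{-1})
 =\frac12\int_{\R^d}k_iw_1^2\,\dd w+O(\eta+\Lambda^{-1}).
\end{align*}
The second equality uses \eqref{eq:gamma} and the Gaussian tail on
$\|w\|>\Lambda$. The third uses
$\int k_i'w_1^4=-\frac32\int k_iw_1^2$, which is integration by parts in
$w_1$.

By \eqref{eq:moments}, $\partial_tA_1^t=\sigma^2\{1+O(\eta+\Lambda^{-1})\}$
and $\partial_tA_0^t=O(\sigma^2)$. By \eqref{eq:flat2}, $A_0^t=1+O(\sigma^2)$
and $A_1^t=O(\sigma^2)$. The quotient rule gives
$\partial_t(A_1^t/A_0^t)=\sigma^2\{1+O(\eta+\Lambda^{-1})\}\ge\sigma^2/2$.
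\end{proof}

\subsection{Proof of Part (b)}

\begin{proof}
The manifold $\cM_0$ lies in $\mathcal C^\beta$. Being smooth, it also lies in
$\mathcal C^{\alpha\vee\beta}$ with a larger value of $L$, and this does not
change $\cP_\alpha(\cM_0)$. Part (a) gives
$\fR^*_{n,\sigma}\ge\fR_{n,\sigma}(\cM_0)\gtrsim\rho_n(\sigma)$. For bounded
$n$ this also proves the second bound, since then
$\rho_n(\sigma)\gtrsim\sigma^4$ for $\sigma\le1$.

For large $n$, fix $\eta$ and $\Lambda$ as in Lemma~\ref{lem:bend}. The set
$Y:=\bigcup_jB_d(a_j,s)$ has Lebesgue measure at least $c$. Given an
estimator, let
\[
 \mathcal L(\theta,y):=\E_{P_\theta}|\hT(x)-T_\sigma(x;P_\theta)|^2
 \quad\text{at }x=(y,g_\theta(y)).
\]
Then $\mathcal R_{n,\sigma}(\hT,P_\theta)\ge c\int_Y\mathcal L(\theta,y)\,\dd y$.

Fix $y\in Y$ and write $\tau=\tau(y)$. This vector has at most three nonzero
entries, all in $[-1,1]$. So $\Theta':=\Theta\cap(\Theta-\tau)$ has at least
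one eighth of the volume of $\Theta$. For $\theta\in\Theta'$, the manifolds
$\cM_\theta$ and $\cM_{\theta+\tau}$ coincide outside pieces of volume
$O(s^d)$. Hence $P_\theta\wedge P_{\theta+\tau}$ has mass at least
$1-C\Lambda^d/n$, whose $n$th power is bounded below. The query $x$ is the
same under both laws, so \eqref{eq:two-point} and Lemma~\ref{lem:bend} give
\[
 \mathcal L(\theta,y)+\mathcal L(\theta+\tau,y)\ge c\sigma^4s^{2(\beta-2)}.
\]
Integrating over $\Theta'$ shows that the average of $\mathcal L(\cdot,y)$
over $\Theta$ is at least $c\sigma^4n^{-2(\beta-2)/d}$. Integrating over
$y\in Y$ gives the same bound for the average risk, and hence for the maximal
risk.
\end{proof}

\section{Extrapolated DSM and Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:extrap}}

\begin{proof}
The polynomial $\Pi_x-d$ has degree at most $m$ and vanishes at $0$.
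Interpolation at the nodes $jh^2$ is therefore exact:
\[
 \Pi_x(\sigma^2)=d+\sum_{j=1}^m\ell_j(\sigma^2/h^2)\{\Pi_x(jh^2)-d\}.
\]
For $j\ge1$ we have $\ell_j(0)=0$, so $|\ell_j(t)|\le C_mt$ on $[0,1]$.
Subtracting from \eqref{eq:extrap} and applying Theorem~\ref{thm:expansion} at
the scales $\sqrt j\,h$ gives
\begin{equation}\label{eq:extrap-error}
 |\tT_{\sigma,h}(x)-\Pi_x(\sigma^2)|
 \le C_m\Big(\frac\sigma h\Big)^2
 \Big\{\sum_{j=1}^m|\hT_{\sqrt j\,h}(x)-T_{\sqrt j\,h}(x)|+Ch^\alpha\Big\}.
\end{equation}
Now use \eqref{eq:dsm}, and Theorem~\ref{thm:expansion} at the scale $\sigma$.
\end{proof}

\subsection{An Estimator for Rough Manifolds}

In this subsection and the next, $2<\beta<\alpha$ and
$\sigma\le h:=h_n\le\bar r$. Put $e_n:=n^{-(\beta-2)/d}$. A primed sum runs
over the indices $i$ with $X_i\in B_D(x,r_0)$. The estimator at the query $x$
has three steps.

\paragraph{Step 1: geometry.}
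Consider pairs $(\hU,\hG)$ in which $\hU:\R^d\to\R^D$ is a linear isometry and
$\hG:B_d(0,r_0)\to(\operatorname{im}\hU)^\perp$ satisfies $\hG(0)=0$,
$D\hG(0)=0$ and $\|\hG\|_{C^\beta}\le L$. Choose a pair that minimizes
\[
 {\sum_i}'\|X_i-x-\hU\widehat v_i-\hG(\widehat v_i)\|^2,\qquad
 \widehat v_i:=\hU^\top(X_i-x).
\]
The set of pairs is compact for uniform convergence. The criterion is
continuous in the pair and Borel in $(X_1,\ldots,X_n,x)$. A Borel minimizer
therefore exists by the measurable maximum theorem
\citep[Theorem~18.19]{aliprantis2006}. For $x\in\cM$ the true chart is a
candidate, so the minimum is zero.

\paragraph{Step 2: density.}
Let $\omega(w):=(1-\|w\|^2)_+$. Let $\widehat p$ be the polynomial of degree
at most $s_\alpha$ such that
\begin{equation}\label{eq:phat}
 \int\phi(v)\,\omega(v/h)\,\widehat p(v)J_{\hG}(v)\,\dd v
 =\frac1n{\sum_i}'\phi(\widehat v_i)\,\omega(\widehat v_i/h)
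\end{equation}
for all polynomials $\phi$ of degree at most $s_\alpha$. This linear system is
positive definite because $J_{\hG}\ge1$.

\paragraph{Step 3: the field.}
By \eqref{eq:AI} and Theorem~\ref{thm:expansion}, there are constants
$c_1,C_1>0$ with $A_0(f)\ge c_1$ and $|T_\sigma-d|\le C_1\sigma^2$. Let
$\check T_\sigma(x)$ be the projection onto $[d-C_1\sigma^2,d+C_1\sigma^2]$ of
\[
 d+\frac{I_1(\hG,\widehat p)}{I_0(\hG,\widehat p)\vee c_1}.
\]

\subsection{Auxiliary Lemmas}

Fix $P\in\cP_{\alpha,\beta}$ and a point $x$ of its support, with chart
$F=x+U+G$. Replacing $(\hU,\hG)$ by $(\hU O,\hG\circ O)$, with $O$ orthogonal,
replaces $\widehat p$ by $\widehat p\circ O$ and leaves $\check T_\sigma(x)$
unchanged. By the polar decomposition, we may thus assume in the analysis that
$S:=\hU^\top U$ is symmetric and positive semidefinite. Put
\[
 R:=(I_D-\hU\hU^\top)U,\qquad\vartheta:=\|R\|\le1,\qquad
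 \Phi(v):=\hU^\top\{F(v)-x\}=Sv+\hU^\top G(v).
\]
Every $X_i\in B_D(x,r_0)$ equals $F(v_i)$ for some $\|v_i\|<r_0$, and then
$\widehat v_i=\Phi(v_i)$.

The next lemma rests on the principle that a smooth function with many zeros
has small derivatives \citep{narcowich2005}. We apply it at one point at a
time, which avoids logarithmic factors.

\begin{lemma}\label{lem:chartfit}
For each $k\ge1$, $\|\vartheta\|_{L^k}\le C_kn^{-1/d}e_n$. For $\|v\|<r_0$,
\begin{equation}\label{eq:Phi}
 \|\Phi(v)-v\|\le\vartheta^2\|v\|+L\vartheta\|v\|^2.
\end{equation}
For $\|v\|<\bar r$ there are random variables $\epsilon(v)$ with
$\|\epsilon(v)\|_{L^2}\le Ce_n$ such that
\begin{equation}\label{eq:chartfit}
 \big|\|\hG(v)\|^2-\|G(v)\|^2\big|\le C\epsilon(v)\|v\|^4,\qquad
 |J_{\hG}(v)-J_G(v)|\le C\epsilon(v)\|v\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $S^2=I_d-R^\top R$, so $\|S-I_d\|\le\vartheta^2$. Also
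$\hU^\top(I_D-UU^\top)\hU=I_d-S^2$. Hence
$\|\hU^\top u\|\le\vartheta\|u\|$ for every $u$ orthogonal to
$\operatorname{im}U$. With \eqref{eq:chart}, this proves \eqref{eq:Phi} and
also $\|D\Phi-I_d\|\le C\vartheta$.

On $B_d(0,2\bar r)$ we have $\|\Phi(v)\|\le\|F(v)-x\|<r_0$. On this ball define
\[
 \cE(v):=(I_D-\hU\hU^\top)\{F(v)-x\}-\hG(\Phi(v)).
\]
The chain rule gives $\|\cE\|_{C^\beta}\le C$, $\cE(0)=0$ and $D\cE(0)=R$. The
fit in Step~1 is exact, so $\cE(v_i)=0$ whenever $\|v_i\|<2\bar r$.

Fix points $z_l\in B_d(0,1/2)$ at which interpolation by polynomials of degree
at most $s_\beta$ is uniquely solvable. By continuity, there is $c_2\in(0,1/2)$
such that the inverse interpolation matrix stays bounded when each $z_l$ moves
by at most $c_2$. Let $\|v\|<\bar r$ and $r\le\bar r$. The image under $F$ of
each ball $B_d(v+rz_l,c_2r)$ has $P$-mass at least $cr^d$. So, outside an
event of probability $Ce^{-cnr^d}$, each of these balls contains some $v_i$.
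The Taylor polynomial of $\cE$ at $v$ of degree $s_\beta\ge2$ is $O(r^\beta)$
at those points. After rescaling by $r$, all its coefficients are therefore
$O(r^\beta)$. Thus
\[
 \PP\{\|D^j\cE(v)\|>Cr^{\beta-j}\}\le Ce^{-cnr^d},\qquad j=1,2.
\]
With a larger $C$ this also holds for $r>\bar r$, since $D^j\cE$ is bounded.
Integrating the tail gives
\begin{equation}\label{eq:Emoments}
 \E\|D^j\cE(v)\|^k\le C_kn^{-k(\beta-j)/d}.
\end{equation}
The case $j=1$, $v=0$ is the bound on $\vartheta$.

Finally, write
\[
 G(v)-\hG(v)=\{\cE(v)-D\cE(0)v\}+\hU\hU^\top G(v)+\{\hG(\Phi(v))-\hG(v)\}.
\]
The map $\hG$ also satisfies \eqref{eq:chart}, and $D\hG$ is $L$-Lipschitz. By
the first paragraph, the last two terms are $O(\vartheta\|v\|^2)$ and their
derivatives are $O(\vartheta\|v\|)$. Put
$\epsilon(v):=\vartheta+\int_0^1\|D^2\cE(tv)\|\,\dd t$. Taylor's formula for
the first term gives
\[
 \|G(v)-\hG(v)\|\le C\epsilon(v)\|v\|^2,\qquad
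 \|DG(v)-D\hG(v)\|\le C\epsilon(v)\|v\|.
\]
Together with \eqref{eq:chart}, these imply \eqref{eq:chartfit}. Minkowski's
inequality and \eqref{eq:Emoments} give $\|\epsilon(v)\|_{L^2}\le Ce_n$.
\end{proof}

Let $p$ be the Taylor polynomial of $f\circ F$ at $0$ of degree $s_\alpha$.
Let $\Xi$ be the largest absolute coefficient of the polynomial
$w\mapsto(\widehat p-p)(hw)$, and let
$\Omega:=\{\vartheta^2+L\vartheta\le1/2\}$.

\begin{lemma}\label{lem:densityfit}
We have $\PP(\Omega^c)\le Ce_n^2$ and
$\|\Xi\mathbf 1_\Omega\|_{L^2}\le Ch^2(h^{\alpha-2}+e_n)$.
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:chartfit} and Markov's inequality.
For $|\nu|\le s_\alpha$, let $\phi_\nu(w):=w^\nu\omega(w)$. This function is
Lipschitz and vanishes outside the unit ball. By \eqref{eq:phat},
\[
 \int\phi_\nu(w)\,(\widehat p-p)(hw)\,J_{\hG}(hw)\,\dd w=W_1+W_2+W_3,
\]
where
\begin{align*}
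 W_1&:=\frac1{nh^d}{\sum_i}'\{\phi_\nu(\widehat v_i/h)-\phi_\nu(v_i/h)\},\\
 W_2&:=\frac1{nh^d}{\sum_i}'\phi_\nu(v_i/h)
   -\int\phi_\nu(w)\{(f\circ F)J_G\}(hw)\,\dd w,\\
 W_3&:=\int\phi_\nu(w)\{(f\circ F)J_G-pJ_{\hG}\}(hw)\,\dd w.
\end{align*}
Since $J_{\hG}\ge1$, the Gram matrix of this system dominates the fixed
positive definite matrix $(\int w^{\nu+\nu'}\omega)_{\nu,\nu'}$. It is
therefore enough to bound the three terms.

The term $W_2$ is centered and has variance at most $C/(nh^d)=Ch^{2\alpha}$.
By Taylor's theorem and \eqref{eq:chartfit},
$\|W_3\|_{L^2}\le C(h^\alpha+h^2e_n)$. On $\Omega$, \eqref{eq:Phi} gives
$\|\widehat v_i-v_i\|\le\|v_i\|/2$. So only indices with $\|v_i\|\le2h$
contribute to $W_1$, and
\[
 |W_1|\mathbf 1_\Omega\le C(\vartheta^2+\vartheta h)\,
 \frac{\#\{i:\|v_i\|\le2h\}}{nh^d}.
\]
The count is binomial with mean $O(nh^d)$, and $nh^d\ge1$. Hence the last
ratio is bounded in $L^4$. By Lemma~\ref{lem:chartfit} and $n^{-1/d}\le h$, we
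have $\|\vartheta^2+\vartheta h\|_{L^4}\le Ch^2e_n$. Cauchy--Schwarz gives
$\|W_1\mathbf 1_\Omega\|_{L^2}\le Ch^2e_n$.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:upper}}

\begin{proof}
For $\sigma\ge h_n$, use $\hT_\sigma$ and \eqref{eq:dsm}. Now let
$\sigma<h_n$. If $\alpha\le\beta$, use $\tT_{\sigma,h_n}$ with
$2m+2\ge\alpha$. Proposition~\ref{prop:extrap} bounds its mean squared error
by $C\{(\sigma/h_n)^4h_n^{2\alpha}+\sigma^{2\alpha}\}\le C\rho_n(\sigma)$. If
$\alpha>\beta$, the constant $d$ has squared error $O(\sigma^4)$. This
suffices when $\beta=2$, and also when $h_n>\bar r$, since $n$ is then bounded.

In the remaining case we use $\check T_\sigma$. Put
$\Delta_i:=I_i(\hG,\widehat p)-A_i(f)$. From $A_0(f)\ge c_1$ and
$|A_1(f)/A_0(f)|\le C_1\sigma^2$ we get
\[
 |\check T_\sigma(x)-T_\sigma(x)|\le C(|\Delta_1|+\sigma^2|\Delta_0|).
\]
By \eqref{eq:AI} and $f\circ F=p+O(\|v\|^\alpha)$,
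\[
 \Delta_i=I_i(\hG,\widehat p-p)+\{I_i(\hG,p)-I_i(G,p)\}+O(\sigma^\alpha).
\]
The last term is $O(\sigma^2h^{\alpha-2})$. By \eqref{eq:chartfit}, the term
in braces is at most
\[
 C\sigma^2\int_{\|w\|<\bar r/\sigma}
 \epsilon(\sigma w)(1+\|w\|)^4e^{-\|w\|^2/4}\,\dd w
\]
in absolute value, so its $L^2$ norm is $O(\sigma^2e_n)$. For the first term,
note that $\int k_1w^\nu=0$ when $|\nu|\le1$. Hence \eqref{eq:flat1} gives
$I_1(\hG,v^\nu)=O(\sigma^{|\nu|\vee2})$ and
$I_0(\hG,v^\nu)=O(\sigma^{|\nu|})$. The coefficient of $v^\nu$ in
$\widehat p-p$ is at most $\Xi h^{-|\nu|}$ in absolute value. Since
$\sigma\le h\le1$,
\[
 |I_1(\hG,\widehat p-p)|+\sigma^2|I_0(\hG,\widehat p-p)|\le C(\sigma/h)^2\,\Xi.
\]
On $\Omega^c$ the error of $\check T_\sigma$ is at most $2C_1\sigma^2$.
Lemma~\ref{lem:densityfit} therefore gives
\[
 \E|\check T_\sigma(x)-T_\sigma(x)|^2\le C\sigma^4(h^{2(\alpha-2)}+e_n^2),
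\]
which is \eqref{eq:upper}.

For $\sigma<h_n$, the second term in \eqref{eq:upper} is at most
$\rho_n(\sigma)$ if $\alpha\le2$. If $\alpha>2$, it equals
$n^{2(\beta_*-\beta)/d}\rho_n(\sigma)$. Moreover, $\alpha\le\beta$ implies
$\beta\ge\beta_*$, and $\beta<\beta_*$ implies $\alpha>2$. Integrating
\eqref{eq:upper} against $P$ and using Theorem~\ref{thm:lower} proves
(i)--(iii).
\end{proof}

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\begin{proof}
By \eqref{eq:dsm} we may assume $\sigma<1$. Write $\tT_h$ for
$\tT_{\sigma,h}$. Constants denoted by $C'$ do not depend on $\alpha$, $\beta$
or $L_f$. Clipping gives
\begin{equation}\label{eq:sup}
 \|\tT_h-d\|_\infty\le C'(\sigma/h)^2.
\end{equation}
Choose $c_3\in(0,1)$ so small that, for $h\le c_3h_n$, the term $Ch^\alpha$ in
\eqref{eq:extrap-error} is at most $(nh^d)^{-1/2}$. Let $h_*$ be the largest
point of $\mathcal H$ not exceeding $c_3h_n$, and let $h_*:=h_0$ if there is
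none. Then $h_*\asymp\sigma\vee h_n$, and $h_*=\sigma$ when $\sigma\ge h_n$.
By \eqref{eq:dsm} and Proposition~\ref{prop:extrap},
\[
 V(h_*)^2+\E\|\tT_{h_*}-T_\sigma\|_P^2\lesssim\rho_n(\sigma).
\]

\emph{The event $\widehat h\ge h_*$.} Put $g_h:=\tT_h-\tT_{h_*}$. On this
event, the definition of $\widehat h$ gives
\[
 \|g_{\widehat h}\|_P^2\le2\Gamma^2V(h_*)^2
 +\sum_{h\in\mathcal H,\ h\ge h_*}(\|g_h\|_P^2-2\|g_h\|_n^2)_+.
\]
Condition on the first half of the sample and apply \eqref{eq:bernstein} and
\eqref{eq:sup}. Each summand has expectation $O\{(\sigma/h_*)^4/n\}$. There
are at most $1+\log_2(1/h_*)\le Ch_*^{-d}$ summands, so the sum has
expectation $O\{V(h_*)^2\}$. This event thus contributes $O\{\rho_n(\sigma)\}$
to the risk.

\emph{The event $\widehat h<h_*$.} This event is empty unless
$\sigma\le h_*\le c_3h_n$, which we now assume. For
$n^{-1/d}\le r\le\sqrt m\,h_n$, let $Y:=r^{-d}\|\widehat Z_r-Z_r\|_P$. By
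duality, $Y$ is the supremum of the centered empirical means of the functions
\[
 u\mapsto r^{-d}\int K_{r,x}(u)\phi(x)\,\dd P(x),
\]
where $\phi$ ranges over a countable symmetric dense subset of the unit ball
of $L^2(P)$. By Cauchy--Schwarz and \eqref{eq:local}, these functions are
bounded by $C'r^{-d/2}$. The kernel $r^{-d}K_{r,x}(u)$ is symmetric and has
bounded $P$-integrals, so Schur's test bounds their $L^2(P)$ norms by $C'$.
Also $\E Y\le C'(nr^d)^{-1/2}$. Apply \eqref{eq:bousquet} with
$t=t_n:=h_n^{-d}\wedge\sqrt n$. It gives $Y\le C'(nr^d)^{-1/2}$ with
probability at least $1-e^{-t_n}$. The same argument applies to
$\widehat N_r$.

Take a union bound over $r=\sqrt j\,h'$, with $j\le m$ and $h'\in\mathcal H$,
$h'\le h_*$. By \eqref{eq:ratio}, \eqref{eq:extrap-error} and the choice of
$c_3$, we obtain $\|\tT_{h_*}-\tT_{h'}\|_P\le C'V(h')$ for all such $h'$.
Since $t_n\le(h')^{-d}$, \eqref{eq:bernstein} and \eqref{eq:sup} then give
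$\|\tT_{h_*}-\tT_{h'}\|_n\le C'V(h')$. These bounds hold simultaneously
outside an event of probability $C(1+\log n)e^{-t_n}$. Take $\Gamma$ to be the
last constant $C'$. Then $\PP(\widehat h<h_*)\le C(1+\log n)e^{-t_n}$, which
decays faster than any power of $n$.

By \eqref{eq:sup} and Theorem~\ref{thm:expansion}, the squared error never
exceeds $Cn^{4/d}\sigma^{2(\alpha\wedge2)}\le Cn^{1+4/d}\rho_n(\sigma)$. So
this event also contributes $O\{\rho_n(\sigma)\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\begin{proof}
All $o(1)$ terms are uniform in the query and in the distribution.

\emph{Risk of the DSM estimator.} Put
\[
 \xi:=\frac{\widehat N_\sigma-T_\sigma\widehat Z_\sigma}{Z_\sigma},\qquad
 \Delta:=\frac{|\widehat N_\sigma-N_\sigma|+|\widehat Z_\sigma-Z_\sigma|}
              {Z_\sigma}.
\]
Both $|\xi|$ and $|\hT_\sigma-T_\sigma|$ are at most $T_{\max}\Delta$, and
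$\widehat N_\sigma/\widehat Z_\sigma-T_\sigma=\xi Z_\sigma/\widehat Z_\sigma$.
For small $\sigma$ we have $T_\sigma\le d+1\le T_{\max}-1$. If
$\Delta\le1/(2T_{\max})$, no clipping occurs and
$|\hT_\sigma-T_\sigma-\xi|\le2T_{\max}\Delta^2$. Otherwise this difference is
at most $2T_{\max}\Delta\le4T_{\max}^2\Delta^2$.

The summands of $\widehat Z_\sigma$ and $\widehat N_\sigma$ are bounded and
have variance $O(\sigma^d)$. Hence $\E\Delta^4\le C(n\sigma^d)^{-2}$ once
$n\sigma^d\ge1$, and so
$\|\hT_\sigma-T_\sigma-\xi\|_{L^2}=O\{(n\sigma^d)^{-1}\}$. The variable $\xi$
is a centered empirical mean. Using \eqref{eq:flat2}, $T_\sigma=d+o(1)$ and
$|f(u)-f(x)|\le C\|u-x\|^{\alpha\wedge1}$, we find
\[
 \E\xi^2=\frac{\int(q-T_\sigma)^2K^2\,\dd P}{nZ_\sigma^2}
 =\frac{\kappa_d+o(1)}{f(x)\,n\sigma^d}.
\]
Integrating against $f\vol_\cM$ proves \eqref{eq:dsm-exact}.

\emph{Lower bound.} Let $s:=\sqrt{\sigma h_n}$, so that $s/\sigma\to0$ and
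$h_n/s\to0$. In Lemma~\ref{lem:bumps} take
$b_j:=\psi_j\prod_{l<j}(1-\psi_l)$. The derivative bounds hold by bounded
overlap. These functions are nonnegative and sum to one on $\cM$, and
$\iota\to0$. Choose $\lambda_j(x):=k_1(q_{\sigma,x}(a_j))$. The gradient of
$z\mapsto k_1(\|z\|^2)$ is $O(e^{-\|z\|^2/4})$, so
\[
 |g_{\lambda(x)}(u)-k_1(q(u))|\le C(s/\sigma)e^{-q(u)/8},\qquad u\in\cM.
\]
By \eqref{eq:local}, \eqref{eq:moments} and \eqref{eq:flat2},
\[
 A_1(g_{\lambda(x)})=\kappa_d+o(1),\qquad
 \sigma^{-d}\int_\cM g_{\lambda(x)}^2=\kappa_d+o(1).
\]
Likewise $A_0(g_{\lambda(x)})=O(1)$ and $A_0(w_\theta)=1+o(1)$. Thus
\eqref{eq:derivative} gives
$\partial_{\lambda(x)}T_\sigma(x;P_\theta)=\kappa_d+o(1)$.

The sets $\cM\cap B_D(a_j,s/2)$ are disjoint and have volume at least $cs^d$.
On the $j$th of them, $\lambda_j(x)^2\le Ce^{-q/8}$. Hence
$\|\lambda(x)\|^2\le C(\sigma/s)^d$, and
\[
 \|\lambda(x)\|^2/\delta^2\le Cn\sigma^d(h_n/s)^{2\alpha+d}=o(n\sigma^d).
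\]
Lemma~\ref{lem:vantrees} now gives
\[
 \fR_{n,\sigma}(\cM)\ge\{1-o(1)\}\,f_0\vol(\cM)\,
 \frac{\kappa_d^2}{nf_0\kappa_d\sigma^d}
 =\{1-o(1)\}\frac{\kappa_d\vol(\cM)}{n\sigma^d}.
\]
Together with \eqref{eq:dsm-exact}, this proves \eqref{eq:minimax-exact}.
\end{proof}

\end{document}
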